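# The Size of Game Trees That Model Outcome Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A game tree with noisy actions has a compact description as a convex extensive-form game, while its direct translation into an ordinary game tree is exponentially large. We determine how much of this gap is unavoidable. For two-player zero-sum games of size $n$, we study the smallest perfect-recall game tree with exactly the same reduced normal form. Its worst-case size is $n^{\Theta(\log n)}$ for trembling-hand games with bounded branching, $2^{\Theta(\sqrt n)}$ over all trembling-hand games and tremble rates, and $2^{\Theta(n)}$ for arbitrary outcome uncertainty. We also bound the size for each individual game in terms of a multiplicative rank $r$ of its noise probabilities. The size is at most $2^{O((r+1)\log^2 n)}$, and it is at least $2^{\Omega(r)}$ when the payoffs distinguish each player's sequence-weight vectors.

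## Introduction

Extensive-form games (EFGs) assume that a player gets the move she asks for. McMahan & Gordon (2007) drop this assumption: in their *perturbed games*, an action selects only a distribution over moves. They solve these games by writing them as convex extensive-form games (CEFGs), and they present them as a main example in which CEFGs are exponentially smaller than EFGs. Their evidence is the size of one translation, which inserts a chance node after each action and copies the subtrees below it. This leaves open whether some other tree poses the same strategic problem with far fewer nodes.

We answer this question up to constant factors in the exponent. We allow any perfect-recall EFG with exactly the same reduced normal form. Its order of moves, chance nodes and real payoffs are unrestricted. Over two-player zero-sum games of size at most $n$, the worst cases are as follows.

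| Perturbation | Smallest equivalent EFG |
|---|---|
| Trembles at any one rate $\epsilon$, bounded branching | $n^{\Theta(\log n)}$ |
| Trembles at a worst-case rate $\epsilon$, arbitrary branching | $2^{\Theta(\sqrt n)}$ |
| Arbitrary | $2^{\Theta(n)}$ |

Thus the exponential advantage of CEFGs is real for general perturbations. For trembling hands, the application that McMahan and Gordon single out, it shrinks to a quasi-polynomial advantage when branching is bounded. The difference comes from multiplicative coincidences among the probabilities along a path, which we measure by a rank.

We know of no earlier superpolynomial lower bound for perturbed games that covers all equivalent trees. Farina & Gatti (2017) solve trembling-hand games without unfolding them. Kovařík et al. (2021) and Carminati et al. (2026) compare compact representations with particular game trees.

The closest techniques concern building polytopes by Minkowski sums and convex hulls. Hrubeš & Yehudayoff (2021) bound formula size by counting the vertices of planar projections. Hertrich & Stargalla (2026) prove exponential bounds for circuits that may also rescale. Neither method can give our lower bounds, because our polytopes have linear-size circuits and only linearly many vertices in every planar projection. We instead attach a walk on the real line to each gate of a formula, and show that these walks rarely return to zero.

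**Perturbed games** Let $G$ be a zero-sum perfect-recall EFG with players x and y, and let $O_u$ be the set of outcomes at information set $u$. A perturbed game $(G,A)$ gives each $u$ a finite set $A_u\subseteq\Delta(O_u)$ of actions. The player picks $a\in A_u$, an outcome is drawn from $a$, and she observes it. Her opponent observes only what he would observe in $G$. The *size* of the game is $|G|+\sum_u|A_u|$, where $|G|$ counts nodes. Without loss of generality, $A_u$ is the set of corners of $X_u=\operatorname{conv}A_u$, and each outcome has positive probability under some action.

In the *trembling-hand game* with rate $\epsilon\in(0,1)$, there is one action per outcome. It gives that outcome with probability $1-\epsilon$ and a uniformly random outcome otherwise.

A player's information sets form a forest. The current set determines her past outcomes, so a deterministic policy is just a choice $\pi(u)\in A_u$ for each $u$. The *sequence weight* $w^\pi(u,o)$ is the product of the probabilities that $\pi$ gives to her outcomes on the path ending in $(u,o)$. The empty sequence has weight 1. Let $W_p$ be the convex hull of player $p$'s vectors $w^\pi$. Randomized policies give exactly the points of $W_p$, and the expected payoff is a bilinear form $w^TMw'$ on $W_{\mathrm x}\times W_{\mathrm y}$ (McMahan & Gordon 2007).

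Two games are *equivalent*, or have the same reduced normal form, if each player's mixed strategies in the two games can be related so that:

1. every strategy on either side has at least one partner;
2. replacing both players' strategies by partners preserves the expected payoff.

We write $\operatorname{efg}(G,A)$ for the least number of nodes in a perfect-recall EFG equivalent to $(G,A)$. Logarithms are to base 2.

**A stopping game** One family of examples gives our lower bounds. Player x passes through stages $t=1,\dots,m$. Stage $t$ has $k_t\ge2$ outcomes, one of which continues while the others stop. Every action continues with probability $\beta_t$ or $\alpha_t$, where $0<\beta_t<\alpha_t\le1$ and both values are available. Passing stage $m$ counts as stopping at stage $m+1$.

After the stop, y is told only the stage. Each player then chooses a sign without seeing the other's, and x pays their product. The signs may also be noisy: the two actions give signs with means $\kappa$ and $-\kappa$, where $0<\kappa\le1$. The game has size $O(\sum_tk_t)$.

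Put $f_t(0)=\beta_t$ and $f_t(1)=\alpha_t$. For $\pi\in\{0,1\}^m$, the probabilities of reaching the stages are
$$w_1=1,\qquad w_{t+1}=f_t(\pi_t)\,w_t .$$
The convex hull of these $2^m$ vectors is the *stopping polytope* $K$, a deformed cube of the kind introduced by Klee & Minty (1972). Its *ratios* are the numbers $\alpha_t/\beta_t$. A list of positive numbers is *dissociated* if all its subset products are distinct.

## Game Trees as Formulas

In this section we turn the size of an EFG into a property of polytopes. A *formula* is a binary tree whose leaves hold real vectors and whose internal gates are unions ($\cup$) or Minkowski sums ($+$). Each gate generates a finite set, and the formula *computes* the convex hull of the set at its root. Let $L(P)$ be the least number of leaves in a formula computing $P$.

**Lemma 1.** *(a) If $P'$ is an affine image or a nonempty face of $P$, then $L(P')\le L(P)$.*

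*(b) Every polytope $P\subseteq\mathbb R^k_{\ge0}$ has a formula of depth at most $4\log(kL(P))$ whose leaves are nonnegative multiples of unit vectors.*

*Proof.* (a) A linear map can be applied at the leaves. A translation can be passed to both children of a union, or to one child of a sum. To obtain the face maximizing a linear function, keep at each union only the children attaining that gate's maximum.

(b) We make all generated sets nonnegative, working down from the root. The children of a nonnegative union are nonnegative. At a nonnegative sum, let $\mu$ be the coordinatewise minimum of the first child's set. Translate the first child by $-\mu$ and the second by $\mu$. Both become nonnegative. Finally, split each leaf into a sum of its $k$ coordinates.

Now balance the formula as in Brent (1974). A formula $F$ with $\ell\ge2$ leaves has a subformula $H$ with between $\ell/3$ and $2\ell/3$ leaves. Distributivity gives $F=(H+F')\cup F''$. Here $F'$ is the sum of the siblings at the sum gates above $H$, and $F''$ results from replacing $H$ by the empty set and simplifying. Absent terms are dropped. Each of $H,F',F''$ has at most $2\ell/3$ leaves, so recursion gives depth at most $2\log_{3/2}\ell\le4\log\ell$. ∎

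**Lemma 2.** *(a) $\operatorname{efg}(G,A)\le2L(W_{\mathrm x})L(W_{\mathrm y})$.*

*(b) Fix finitely many policies of y, and let $P$ be the set of payoff vectors that policies of x produce against them. Then $L(P)\le\operatorname{efg}(G,A)$. The same holds with the players exchanged.*

*Proof.* (a) Let x descend a formula for $W_{\mathrm x}$. He chooses the child at a union, and a fair coin that he sees chooses it at a sum. Suppose he reaches the vector $a$ after $i$ coin flips. Having seen none of this, y descends a formula for $W_{\mathrm y}$ and reaches $a'$ after $j$ flips. The payoff is $2^{i+j}a^TMa'$.

The expectations of $2^ia$ and $2^ja'$ range over exactly $W_{\mathrm x}$ and $W_{\mathrm y}$, and the two descents are independent. So this perfect-recall EFG is equivalent to $(G,A)$. It is a binary tree with $L(W_{\mathrm x})L(W_{\mathrm y})$ leaves.

(b) In an equivalent EFG, choose partners for the given policies of y. Then $P$ is a linear image of x's sequence-form polytope in that EFG (Koller, Megiddo, & von Stengel 1994). That polytope is computed by the recursion
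$$F_\sigma=\{e_\sigma\}+\sum_{u\text{ directly after }\sigma}\ \bigcup_{o\in O_u}F_{(u,o)},$$
started at the empty sequence. The formula has one leaf per sequence, and there are no more sequences than nodes. Apply Lemma 1(a). ∎

**Lemma 3.** *A stopping game with polytope $K$ has $\operatorname{efg}(G,A)\ge L(K)$.*

*Proof.* For $t=1,\dots,m+1$, let the $t$-th policy of y play a sign of mean $\kappa$ after a stop at stage $t$, and a fair sign otherwise. Let $P$ be as in Lemma 2(b). The coordinates of a point of $P$ sum to at most $\kappa^2$, with equality exactly when x always uses the sign of mean $\kappa$. This face consists of the vectors $\kappa^2(w_t-w_{t+1})_{t\le m+1}$ for $w\in K$, where $w_{m+2}=0$. It is affinely isomorphic to $K$. ∎

## From Perturbed Games to Small Trees

The direct translation remembers every intended move. A player can instead announce the sequence weight at the middle of her tree, and then handle the parts separately. This is the midpoint recursion of Savitch (1970), applied to probabilities.

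Define the *mass* of a collection of information sets to be $\sum_u|A_u|$. Let $N$ be a nondecreasing function with the following property: along every downward path of mass at most $s$ in player $p$'s forest, the product of the outcome probabilities takes at most $N(s)$ values over deterministic policies. [In a stopping game with identical stages, the product depends only on how often x uses $\alpha$. It therefore takes at most $s+1$ values along a run of $s$ stages.]

**Theorem 4.** *For a game of size at most $n$, with $s_i=n/2^i$,*
$$L(W_p)\le n\prod_{i=0}^{\lfloor\log n\rfloor}\bigl(s_iN(s_i)^2\bigr)^2 .$$

*Proof.* Let $T_u$ be the subtree of information sets rooted at $u$. A *whole piece* is a set $T_u$. A *punctured piece* is a set $T_u\setminus T_v$ with $v\in T_u$.

Let $S(u)$ be the set of weight vectors on $T_u$ given by deterministic policies started at $u$ with weight 1. Let $S(u,v,c)$ be the corresponding set on $T_u\setminus T_v$, restricted to policies whose product along the path from $u$ to $v$ equals $c$. All vectors are padded with zeros. Empty pieces contribute zero and are omitted.

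For a child $z'$ of $z$, let $o_{z'}$ be the outcome leading to it. For any $z\in T_u$,
$$S(u)=\bigcup_{c_1,\ a\in A_z}\Bigl[S(u,z,c_1)+\{c_1a\}+\sum_{z'\text{ child of }z}c_1\,a(o_{z'})\,S(z')\Bigr].\tag{1}$$
Here $c_1$ ranges over the attainable products, and $c_1a$ occupies the coordinates of $z$. Choose $z$ to be the deepest set for which $T_z$ has more than half the mass of $T_u$. Every piece on the right then has at most half that mass.

For a nonempty punctured piece, choose the deepest $z\ne v$ on the path from $u$ to $v$ for which $T_u\setminus T_z$ has at most half the piece's mass. Let $z^*$ be the child of $z$ toward $v$. Then $S(u,v,c)$ satisfies (1) with two changes. We replace $S(z^*)$ by $S(z^*,v,c_2)$, and we take the union over triples with $c_1a(o_{z^*})c_2=c$. Both punctured pieces on the right have at most half the mass, and the other pieces are whole.

For a piece of mass at most $s$, either union has at most $sN(s)^2$ terms. Within a term, the pieces and $\{z\}$ partition the original piece. Scalars can be moved to the leaves.

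Let $\lambda(s)\ge1$ be the least bound on the number of leaves needed per information set, over pieces of mass at most $s$. Two rounds of the recursion halve the mass, so
$$\lambda(s)\le\bigl(sN(s)^2\bigr)^2\lambda(s/2)\qquad(s\ge1),$$
and $\lambda(s)=1$ for $s<1$. Summing $S(u)$ over the roots of the forest proves the bound. ∎

## Theory of Stopping Polytopes

We now prove two lower bounds on $L(K)$. The first holds for all probabilities, and the second for dissociated ratios. A formula may divide one coordinate among many summands, so we first describe what an individual gate can contribute.

**Traces and walks** Apply to $K$ the linear map
$$q_{t,1}=\frac{w_{t+1}-\beta_tw_t}{\alpha_t-\beta_t},\qquad q_{t,0}=w_t-q_{t,1}\qquad(1\le t\le m).$$
Policy $\pi$ maps to the vector $q^\pi$ with $q^\pi_{t,\pi_t}=w_t>0$ and $q^\pi_{t,1-\pi_t}=0$. Each $q^\pi$ is a vertex of the image, since it alone minimizes $\sum_tq_{t,1-\pi_t}$. Fix a formula for this image as in Lemma 1(b). Its depth $D$ satisfies
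$$D\le4\log(2mL(K)).\tag{2}$$

Every point of the image satisfies the flow equation $Bq=e_1$, where
$$(Bq)_t=q_{t,0}+q_{t,1}-\beta_{t-1}q_{t-1,0}-\alpha_{t-1}q_{t-1,1}$$
and the last two terms are absent for $t=1$. For each gate $g$, some translate of its set lies in the root's set. Hence $B$ takes a single value $b_g$ on the vectors generated at $g$. For *every* $\pi\in\{0,1\}^m$, define the *walk* of $g$ by
$$z_g(0)=0,\qquad z_g(1)=b_g(1),\qquad z_g(t+1)=f_t(\pi_t)z_g(t)+b_g(t+1)\quad(1\le t<m).$$

Because $q^\pi$ is a vertex, the formula generates it. Fix a *trace* that does so, keeping one child of each union and both children of each sum. A gate $g$ in this trace contributes a vector between $0$ and $q^\pi$. That vector is supported on the coordinates $(t,\pi_t)$ and is mapped to $b_g$ by $B$. Its entries are therefore exactly the numbers $z_g(t)$. So within the trace of $\pi$:

- all walks are nonnegative, and each internal gate's walk is the sum of its retained children's walks;
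- the root's walk is positive at times $1,\dots,m$;
- a leaf's walk is nonzero at no more than one time.

An *excursion* is a triple $(g,s,t)$ with $0\le s<t\le m$ and $z_g(s)=z_g(t)=0$. Its *interval* is the set of integers strictly between $s$ and $t$. Its *weight* is the number of times in that interval at which $z_g\ne0$.

**Lemma 5.** *Let $m\ge2$. The trace of each $\pi$ has a root-to-leaf path and a family of excursions of total weight at least $(m-1)/4$ with the following properties. The excursions belong to children of distinct sum gates on the path. Their intervals are nonempty and disjoint, and run from left to right in path order.*

*Proof.* Let $\tau_g$ be the last zero of $z_g$. Descend the trace, taking at each sum a child with the smaller $\tau$. A zero of a gate is a zero of its retained children. So $\tau$ is nondecreasing along the path, from $0$ at the root to at least $m-1$ at the leaf.

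Consider a sum gate $g$ at which $\tau$ increases. Let $h$ be the chosen child and $h'$ the other child, so that $\tau_g<\tau_h\le\tau_{h'}$. Let $\tau'$ be the first zero of $z_{h'}$ at or after $\tau_h$. Since $z_g(\tau_h)>0$, we have $\tau'>\tau_h$. Put $I_g=\{\tau_g+1,\dots,\tau'-1\}$.

Both $(h,\tau_g,\tau_h)$ and $(h',\tau_g,\tau')$ are excursions. Every $t\in I_g$ counts toward the weight of one of them. For $t<\tau_h$ this holds because $z_g(t)>0$, and for $t\ge\tau_h$ it holds by the choice of $\tau'$. So one of the two has weight at least $|I_g|/2$.

The sets $I_g$ cover $\{1,\dots,m-1\}$, and their left endpoints increase along the path. In a minimal subcover, the odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. One of these two families has total length at least $(m-1)/2$. Take the heavier excursion for each of its members. ∎

**Arbitrary probabilities** From now on $\pi$ is uniformly random. The next lemma is a monotonicity argument in the tradition of Erdős (1945).

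**Lemma 6.** *Fix a gate $g$, a time $\tau$, a number $j>0$, and the values of some coordinates of $\pi$. Call the other coordinates free. With probability at most $\sqrt m/j$, all of the following hold: $z_g\ge0$ up to time $\tau$; $z_g(\tau)=0$; and $z_g(t)>0$ for at least $j$ free coordinates $t<\tau$.*

*Proof.* Work in the cube of the $d\le m$ free coordinates. Let $U_0$ be the set on which $z_g\ge0$ up to time $\tau$, and let $U_1\subseteq U_0$ be the set on which also $z_g(\tau)>0$. Both sets are closed upward.

Take $\pi$ as in the statement and a free $t<\tau$ with $z_g(t)>0$. If $\pi_t=0$, flipping it strictly raises all later values, and so moves $\pi$ into $U_1$. If $\pi_t=1$, flipping it makes $z_g(\tau)$ negative, and so moves $\pi$ out of $U_0$. Each such $\pi$ thus accounts for at least $j$ boundary edges of $U_0$ or $U_1$. No edge is counted twice for the same set.

Write $|\pi|$ for the number of ones among the free coordinates. The number of boundary edges of an upward-closed set $U$ is
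$$\sum_{\pi\in U}(2|\pi|-d)\le\tfrac12\sum_\pi\bigl|2|\pi|-d\bigr|\le\tfrac12\sqrt d\,2^d,$$
by Cauchy–Schwarz. Add the bounds for $U_0$ and $U_1$, and divide by $j2^d$. ∎

We apply this at logarithmically many scales, following the pattern of the bounds for symmetric polynomials in Hrubeš & Yehudayoff (2011).

**Theorem 7.** *Every stopping polytope with $m$ stages has $L(K)\ge m^{\Omega(\log m)}$, with an absolute implied constant.*

*Proof.* By (2) it suffices to show $D=\Omega(\log^2m)$. We may assume that $m$ is large and $D\le m^{1/8}$. Put
$$j=m^{3/4},\qquad k=\Bigl\lfloor\log_4\frac{m-1}{4Dj}\Bigr\rfloor=\Omega(\log m).$$

By Lemma 5, the trace of each $\pi$ contains an excursion $(g,s,\tau)$ of weight at least $(m-1)/(4D)\ge4^kj$. Every gate $h$ at or below $g$ in the trace has $z_h(\tau)=0$. Let $R_h=\{t<\tau:z_h(t)>0\}$, and descend from $g$ by always taking a retained child with the largest $|R_h|$. The sets are nested, each step keeps at least half the elements, and the last set has at most one element.

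For $1\le i\le k$, let $g_i$ be the last gate on this descent with $|R_{g_i}|\ge4^ij$. Then $|R_{g_i}|<2\cdot4^ij$. So $\pi$ satisfies each of the following events.

> $E_i$: The walk $z_{g_i}$ is nonnegative up to $\tau$ and vanishes at $\tau$. It is positive at $j$ or more times $t<\tau$ at which $z_{g_1},\dots,z_{g_{i-1}}$ all vanish.

Now fix a tuple $(\tau,g_1,\dots,g_k)$, and condition on the walks of $g_1,\dots,g_{i-1}$ up to time $\tau$. A step from a nonzero value reveals $\pi_t$, while a step from zero does not depend on it. So the conditioning fixes exactly those $\pi_t$, $t<\tau$, at which one of these walks is nonzero, and it leaves the others uniform. It also decides $E_1,\dots,E_{i-1}$.

By Lemma 6, the conditional probability of $E_i$ is at most $m^{-1/4}$. Hence all $k$ events hold with probability at most $m^{-k/4}$.

A tuple is specified by $\tau$, a root-to-leaf path, and a subset of the internal gates on that path. There are at most $m4^D$ tuples, and each $\pi$ satisfies the events of some tuple. Therefore $m4^Dm^{-k/4}\ge1$, which gives $D=\Omega(\log^2m)$. ∎

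**Dissociated ratios** For an exponential bound, each nonzero step of a walk must cost a constant factor in its probability of returning to zero. This must hold however the shifts $b_g$ are chosen.

Related Littlewood–Offord theorems describe walks whose concentration is polynomially large (Nguyen 2015), or give exponential decay away from virtually solvable groups (Becker & Breuillard 2025). Our steps lie in the affine group, which is solvable, and we give a direct argument.

**Lemma 8.** *Let $z_0,b_1,\dots,b_\ell$ be any real numbers, and let $z_t=f_t(\pi_t)z_{t-1}+b_t$ for $1\le t\le\ell$. Suppose the $\ell$ ratios are dissociated. If $Z$ counts the times $0\le t<\ell$ with $z_t\ne0$, then*
$$E\bigl[\,2^{Z/200}\,\mathbf 1\{z_\ell=0\}\,\bigr]\le1 .$$

*Proof.* We use induction on $\ell$. The case $\ell=0$ is trivial. If $z_0=0$, apply the hypothesis to the walk starting at $z_1=b_1$. So assume $z_0\ne0$, in which case $z_1$ takes two distinct values.

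Suppose an event $\mathcal E$ is determined by the first $t\ge1$ steps. Applying the hypothesis to the remaining steps shows that
$$\mathcal E\text{ contributes at most }2^{t/200}\Pr(\mathcal E)\text{ to the expectation.}\tag{3}$$

Any block of steps acts as an injective affine map. In particular $\Pr(z_\ell=0)\le1/2$, which settles the case $\ell<100$. By dissociation, the slope of the map determines the bits of the block. Hence *two distinct inputs and their outputs determine those bits*.

Let $\ell\ge100$. Call a value *heavy* at time $t$ if $z_t$ takes it with probability greater than $2^{-t/10}$, and *light* otherwise. There are at most $2^{t/10}$ heavy values. Put $s_i=100\cdot5^i$, and let $k$ be the largest index with $s_k\le\ell$. If $z_\ell=0$, one of the following events occurs.

1. *$z_{100}$ is heavy.* At most $2^{20}$ of the $2^{99}$ choices of $\pi_2,\dots,\pi_{100}$ send both values of $z_1$ to heavy values. The probability is thus at most $1/2+2^{-79}$. By (3), the contribution is less than $0.71$.

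2. *For $s=s_i$ with $i<k$, $z_s$ is light and $z_{5s}$ is heavy.* There are at most $2^s$ attainable values at time $s$, and at most $2^{s/2}$ heavy values at time $5s$. So at most $(2^s2^{s/2})^2=2^{3s}$ of the $2^{4s}$ intervening blocks send two distinct attainable values to heavy values. Every other block does so for at most one attainable value, and the block is independent of $z_s$. The probability is therefore at most $2^{-s}+2^{-s/10}$. By (3), the contribution is at most $2\cdot2^{-3s/40}$.

3. *For $s=s_k$, $z_s$ is light and $z_\ell=0$.* The last $\ell-s$ bits determine the only value of $z_s$ that leads to zero, so the probability is at most $2^{-s/10}$. Since $\ell<5s$, the contribution is at most $2^{-3s/40}$.

The total is at most $0.71+2\sum_{i\ge0}2^{-3s_i/40}<0.73$. ∎

**Theorem 9.** *A stopping polytope with $m$ stages and dissociated ratios has $L(K)\ge2^{\Omega(m)}$, with an absolute implied constant.*

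*Proof.* Lemma 5 assigns to each $\pi$ a list of triples $(g,s,t)$. To specify a list, give the path and say for each gate on it whether its left child, its right child or neither is used. Then give the set of left endpoints and the set of right endpoints. Since the intervals occur in path order, this determines the list. The number of lists is at most $6^D\binom{m+1}{\le D}^2$, where $\binom{a}{\le D}=\sum_{i\le D}\binom ai$.

Fix a list. For each of its triples $(g,s,t)$, run the recursion for $z_g$ starting from the value $0$ at time $s$. Up to time $t$, this restarted walk depends only on the bits $\pi_i$ with $s<i<t$. The restarted walks of the list are therefore independent.

If $\pi$ is assigned this list, all these walks end at zero, and together they have at least $(m-1)/4$ nonzero values. Apply Lemma 8 to each walk from time $s+1$, and multiply the expectations. Markov's inequality shows that this event has probability at most $2^{-(m-1)/800}$. Hence
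$$6^D\binom{m+1}{\le D}^2\ge2^{(m-1)/800}.$$

If $D\le\delta m$ for a small constant $\delta$, the left side is $2^{O(\delta\log(1/\delta))m}$, which violates this inequality for large $m$. So $D=\Omega(m)$, and (2) completes the proof. ∎

## The Cost of Outcome Uncertainty in EFGs

We can now match the upper and lower bounds.

**Theorem 10.** *Over two-player zero-sum perturbed games of size at most $n$, the maximum of $\operatorname{efg}(G,A)$ is as follows.*

*(a) It is $n^{\Theta(\log n)}$ for trembling-hand games with at most $b$ outcomes per information set, for any fixed $b\ge2$. Both bounds hold for every $\epsilon\in(0,1)$, with constants independent of $\epsilon$.*

*(b) It is $2^{\Theta(\sqrt n)}$ for trembling-hand games with arbitrary branching. The upper bound holds for every $\epsilon$. For each $n$, the lower bound holds for all but finitely many $\epsilon$, and so for all sufficiently small $\epsilon$.*

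*(c) It is $2^{\Theta(n)}$ for arbitrary perturbations. The lower bound holds with two actions and two outcomes per information set, and with rational probabilities of $O(\log n)$ bits.*

*Proof.* By Lemma 2(a), the upper bounds follow from bounds on $L(W_p)$. For the lower bounds we use stopping games and Lemma 3.

In a trembling-hand game, an outcome at a set with $k$ outcomes has probability $\epsilon/k$ or $1-\epsilon+\epsilon/k$. The product along a fixed path is determined by how many sets of each size $k$ use the larger value.

(a) We may take $N(s)=(s+1)^b$, and Theorem 4 gives $n^{O(\log n)}$. For the lower bound, apply Theorem 7 to the trembling-hand stopping game with $m=\Theta(n)$ and all $k_t=2$.

(b) On a path of mass at most $s$, the sizes of the sets that use the larger value form a partition of an integer at most $s$. There are $2^{O(\sqrt s)}$ such partitions (Hardy & Ramanujan 1918). Theorem 4 gives
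$$\log L(W_p)\le O(\log^2n)+\sum_iO\bigl(\sqrt{n/2^i}\bigr)=O(\sqrt n).$$

For the lower bound take $k_t=t+1$, which allows $m=\Theta(\sqrt n)$. With $\theta=(1-\epsilon)/\epsilon$, the ratios are $1+k\theta$ for $k=2,\dots,m+1$. Their subset products are distinct polynomials in $\theta$, because they have distinct sets of roots. So the ratios are dissociated for all but finitely many $\epsilon$, and Theorem 9 applies.

(c) Listing the deterministic policies gives $L(W_p)\le\prod_u|A_u|\le2^n$. For the lower bound take $m=\Theta(n)$ and all $k_t=2$. With $\rho_t$ the $t$-th prime, set
$$\alpha_t=\frac{\rho_t}{\rho_t+1},\qquad\beta_t=\frac1{\rho_t+1}.$$
The ratios are distinct primes, and Theorem 9 applies. ∎

The same arguments give bounds for each individual game. Fix a path of information sets and outcomes for player $p$. A *switch* at a pair $(u,o)$ on the path is an edge of the polytope $X_u$ whose endpoints give $o$ probabilities $0<\beta<\alpha$. Its ratio is $\alpha/\beta$. The *rank* $r_p$ is the largest number of switches with dissociated ratios that lie at distinct information sets on one path.

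**Theorem 11.** *Every perturbed game of size $n$ satisfies*
$$2^{\Omega(r_p)}\le L(W_p)\le2^{O((r_p+1)\log^2n)}.$$
*With $r=\max(r_{\mathrm x},r_{\mathrm y})$, it follows that $\operatorname{efg}(G,A)\le2^{O((r+1)\log^2n)}$. If no two distinct points of $W_p$ give the same payoffs against all opposing policies, then also $\operatorname{efg}(G,A)\ge2^{\Omega(r_p)}$.*

*Proof.* For the lower bound, take a path from a root that carries $r_p$ such switches. Restrict $X_u$ to the chosen edge at each switch. At each other set on the path, restrict $X_u$ to a corner that gives the path's outcome positive probability.

Each of these faces is the zero set in $X_u$ of a linear function that is nonnegative on $X_u$. Applied to the coordinates $(w(u,o))_{o\in O_u}$, that function is nonnegative on $W_p$. Requiring all these functions to vanish defines a face of $W_p$. By induction along the path, all weights on the path are positive on this face. Hence the face is the convex hull of exactly those $w^\pi$ that obey the restrictions.

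Project onto the weights just before the switches and just after the last switch. Divide by the first of these weights, which is constant. The image is a stopping polytope with the chosen ratios, since an intervening fixed action scales $\alpha$ and $\beta$ equally. Lemma 1(a) and Theorem 9 give the lower bound.

For the upper bound, fix a path and a maximal family of switches at distinct sets on it with dissociated ratios $\gamma_1,\dots,\gamma_j$. Then $j\le r_p$. By maximality, every switch at another set on the path has ratio $\prod_i\gamma_i^{e_i}$ with all $e_i\in\{-1,0,1\}$.

At such a pair $(u,o)$, the corners with $a(o)>0$ induce a connected subgraph of the edge graph of $X_u$. Indeed, each has an improving edge path to the face maximizing $a(o)$, and the graph of that face is connected. So any two positive values of $a(o)$ differ by a factor $\prod_i\gamma_i^{e_i}$ with integers $|e_i|\le|A_u|$.

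These other sets together give at most $(2n+1)^j$ nonzero products, and the $j$ chosen sets give at most $n^j$. We may therefore take $N(s)=1+(n(2n+1))^{r_p}$ in Theorem 4.

The claims about $\operatorname{efg}$ follow from Lemma 2. For the last one, use all the deterministic policies of the opponent in Lemma 2(b). The hypothesis makes the resulting polytope affinely isomorphic to $W_p$. ∎

## Conclusion and Future Directions

Forgetting intended moves saves a factor of $2^{\Theta(n)}$ in the worst case over every equivalent perfect-recall tree. For trembling hands the worst-case saving is $2^{\Theta(\sqrt n)}$, and with bounded branching it is $n^{\Theta(\log n)}$.

These results concern exact equivalence, and the two larger bounds depend on it. Suppose payoffs lie in $[-1,1]$ and an error $\delta\in(0,1)$ is allowed. Put $\eta=\delta/(2n^2)$. Replace action probabilities below $\eta$ by zero, and round the others down to powers of $1-\eta$. Expected payoffs change by at most $\delta$, and path products now take $\operatorname{poly}(n/\delta)$ values. The proofs of Theorem 4 and Lemma 2(a) do not need the rounded entries to sum to one, so $(n/\delta)^{O(\log n)}$ nodes suffice.

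Two questions remain open. One is to close the factor of $\log^2n$ in the exponent of Theorem 11. The other is whether our lower bounds persist when the equivalent EFG may have imperfect recall.
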